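\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\kR}{\mathfrak R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}

\title{Streaming regression and bandits with provable adaptation\\ to the noise law, for every function class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
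We study sequential regression and bandit optimization under i.i.d.\ additive noise of unknown law. We show that knowing this law is worth at most a polylogarithmic factor, whatever the function class. For every class with bounded gaps, a single strategy has regret $O((\kR^*_T+1)\ln^9T)$, where $\kR^*_T$ is the minimax regret of an oracle given the noise law up to translation. This holds simultaneously for all log-concave laws, with a universal constant, and extends to Student, Cauchy, Pareto and Gamma noise. An analogous statement holds for estimation under any bounded loss. The proof computes no rate. We first turn repeated observations under an arbitrary unknown noise into Gaussian observations of known variance. We then show that every log-concave law is nearly a Gaussian mixture whose narrow components are rare enough to be simulated in this way. As an application, we determine up to logarithms the minimax regret of Mat\'ern bandits under each of these laws. We also show that under non-Gaussian noise the information gain does not determine the regret of a kernel.
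\end{abstract}

\section{Introduction}

Methods that learn or optimize a function from noisy evaluations need a model of the noise. In kernel regression, this model sets the regularization and the width of the confidence bounds, and hence the amount of exploration. It is rarely available in advance. \citet{durand} estimate the noise variance online while keeping valid confidence bounds, and they compare the resulting bandit algorithms with an oracle that is told the variance.

An oracle that is told the whole noise law can do much better. With $m$ observations, it locates a value to within $1/m$ under uniform noise, against $1/\sqrt m$ under Gaussian noise. Under Cauchy noise it attains $1/\sqrt m$ although there is no variance to estimate. The usual way to compete with an oracle is to find its rate and then design an algorithm that attains it. This must be done class by class, and for most classes the rate is unknown. Even for kernels, the familiar complexity measure fails: we give two kernels with the same information gain whose minimax regrets under uniform noise differ polynomially. The goal of this work is to match the oracle without knowing its rate, for all function classes at once.

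We begin with Theorem~\ref{thm:gauss}, which converts repeated observations under any unknown noise into a Gaussian observation of known variance. Theorem~\ref{thm:mixture} goes in the other direction. It represents a log-concave law, or more generally a \emph{regular} one, as a Gaussian mixture in which the probability of each precision is nearly inverse to the cost of producing it. A learner that does not know the noise can therefore afford everything that the oracle does. This gives our main results, Theorem~\ref{thm:risk} for estimation and Theorem~\ref{thm:main} for regret. Section~\ref{sec:bandits} also contains an explicit algorithm for kernelized bandits and a matching lower bound for Mat\'ern kernels. Section~\ref{sec:discussion} reviews earlier work, and Section~\ref{sec:examples} gives two examples. The proofs are in the appendix.

\section{Streaming regression with an unknown noise law}\label{sec:regression}

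At each time $t$, a learner chooses a point $x_t$ of a measurable space $\cX$, using past observations and its own randomness, and observes
\[
y_t=f_\star(x_t)+\xi_t .
\]
The function $f_\star$ belongs to a known class $\cF$ of measurable functions. The variables $\xi_t$ are i.i.d.\ with an unknown law $P$, which need not have a density or any moment. Below, $c$ denotes a universal constant and $c_r$ a constant depending only on $r$. Their values may change from line to line.

The following quantity takes the place of the standard deviation.

\begin{definition}[Resolution]
For $\Delta\in\R$ and real $m\ge2$, let
\[
\rho_P(\Delta)=\sup_{I\text{ interval}}\Big|\sqrt{P(I)}-\sqrt{P(I+\Delta)}\Big|,
\qquad
\omega_P(m)=\sup\big\{|\Delta|:\rho_P(\Delta)^2\le1/m\big\}.
\]
\end{definition}

Informally, $\omega_P(m)$ is the largest shift that cannot be detected by counting how many of $m$ observations fall in an interval. The function $\rho_P$ is even, is subadditive, and tends to $1$ at infinity. Hence $\omega_P$ is finite and non-increasing, and
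\begin{equation}\label{eq:scaling}
\omega_P(l^2m)\le\omega_P(m)/l\qquad\text{for every integer }l\ge1 .
\end{equation}
Moreover, $\rho_P(\Delta)^2\le H_P^2(\Delta)$, where $H_P^2(\Delta)=\int(\sqrt{dP}-\sqrt{dP_\Delta})^2$ and $P_\Delta$ is $P$ shifted by $\Delta$.

\begin{remark}\label{rem:examples}
If an interval of length $\sigma$ has mass at least $0.95$, then $\omega_P(2)\le\sigma$, and \eqref{eq:scaling} gives $\omega_P(m)\le3\sigma/\sqrt m$. If $P$ has finite Fisher information $\mathcal I$, then $H_P^2(\Delta)\le\mathcal I\Delta^2/4$, so $\omega_P(m)\ge2/\sqrt{\mathcal Im}$. The uniform law on $[0,1]$ has $\omega_P(m)=1/m$. A Gamma law of shape $\alpha<2$ has $P([0,\Delta])\asymp H_P^2(\Delta)\asymp\Delta^\alpha$ for small $\Delta>0$, so $\omega_P(m)\asymp m^{-1/\alpha}$.
\end{remark}

Adding a constant to $f_\star$ and subtracting it from the noise leaves the data unchanged. In general, then, only differences $f_\star(x)-f_\star(z)$ can be learned. Values can be learned if $P$ is known to be \emph{symmetric}, which always means symmetric about $0$.

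\begin{theorem}[From unknown noise to known Gaussian noise]\label{thm:gauss}
For all integers $1\le j\le L$ there are two procedures, which do not depend on $P$ or $f_\star$:
\begin{itemize}
\item $\textsc{Calibrate}(z,j)$ makes at most $cL^22^j$ observations at $z$ and returns a number $\tau_j\in\{0\}\cup2^{\mathbb Z}$.
\item $\textsc{Query}(x,z,j)$ is given $\tau_j$, makes $M_L2^j$ observations at each of $x$ and $z$, where $1\le M_L\le cL^3$, and returns a number $Y$.
\end{itemize}
For every law $P$, with probability at least $1-cLe^{-L}$, the value $\tau_j$ satisfies
\begin{equation}\label{eq:admissible}
\tau_j\le8\sqrt L\,\omega_P(2^j)
\end{equation}
and is such that, for all $f_\star$, $x$ and $z$,
\begin{equation}\label{eq:tv}
\TV\Big(\mathrm{Law}(Y),\ \cN\big(f_\star(x)-f_\star(z),\tau_j^2\big)\Big)\le cLe^{-L}.
\end{equation}
A variant of $\textsc{Query}$ makes all its observations at $x$ and, for symmetric $P$, satisfies \eqref{eq:tv} with mean $f_\star(x)$.
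\end{theorem}

The proof is given in Appendix~\ref{app:gauss}. Both procedures run in time polynomial in the number of observations.

\begin{remark}\label{rem:kernel}
Guarantees proved for Gaussian noise of known variance now apply to the outputs of \textsc{Query}. Given a kernel $k$, points $x_1,\dots,x_t$ with Gram matrix $\mathbf K_t$, and outputs $\mathbf Y_t$, write $k_t(x)=(k(x,x_s))_{s\le t}$ and
\begin{gather*}
f_{\lambda,t}(x)=k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf Y_t,\qquad
k_{\lambda,t}(x,x)=k(x,x)-k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}k_t(x),\\
\gamma_t(\lambda)=\tfrac12\ln\det(I+\mathbf K_t/\lambda)=\tfrac12\textstyle\sum_{s\le t}\ln\big(1+k_{\lambda,s-1}(x_s,x_s)/\lambda\big).
\end{gather*}
For any symmetric $P$, the confidence envelope around $f_{\lambda,t}$ of \citet[Theorem~2.1]{durand} holds over $N$ adaptively chosen queries with $\sigma$ replaced by the observed $\tau_j$. Its failure probability grows by at most $cNLe^{-L}$.
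\end{remark}

\section{Simulation of the oracle}\label{sec:oracle}

We now show that little is lost by using only these Gaussian observations. This is not immediate, because the oracle may spread single observations over many points and exploit the exact form of the likelihood. Some condition on $P$ is necessary (Proposition~\ref{prop:shape}).

\begin{definition}[Regular noise]
Let $r\ge1$. A law is $r$-regular if it has a density $p=g^{-1/r}$ for a convex function $g:\R\to[0,\infty]$.
\end{definition}

These are the $s$-concave densities of \citet{borell}, with $s=-r$. All log-concave, Student, Cauchy and Pareto laws are $1$-regular. The Gamma law of shape $\alpha<1$, whose density is unbounded, is regular with $r=1/(1-\alpha)$. None of our algorithms needs to know $r$.

\begin{theorem}[Regular laws are nearly Gaussian mixtures]\label{thm:mixture}
Let $P$ be $r$-regular and let $L\ge1$ be an integer. There is a random pair $(\mu,s)\in\R\times[0,\infty)$ with the following properties. If $G\sim\cN(0,1)$ is independent of $(\mu,s)$, the law $P'$ of $\mu+sG$ satisfies $\TV(P,P')\le2Le^{-L}$. Moreover,
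\begin{equation}\label{eq:smallscale}
\Pr\big(s<u\,\omega_P(2^j)\big)\le c_r\,u^2L^3\,2^{-j}\qquad\text{for all }u\ge1\text{ and }j\in\{1,\dots,L\}.
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:mixture}. The two theorems fit together as follows. The precision $\omega_P(2^j)$ costs about $2^j$ observations, and imitating one observation with noise $P$ requires this precision with probability about $2^{-j}$.

\begin{corollary}[Resolution and Hellinger distance]\label{cor:hellinger}
In Theorem~\ref{thm:mixture}, if $1\le j\le L$ and $0<|\Delta|\le\omega_P(2^j)$, then
\[
\E\min\{1,\Delta^2/s^2\}\le c_rL^42^{-j}\qquad\text{and}\qquad H_P^2(\Delta)\le c_rj^42^{-j}.
\]
\end{corollary}

For regular laws, $\omega_P$ is thus the Hellinger modulus of \citet{donoho}, up to logarithmic factors in $m$.

Our main results compare a learner facing an unknown law $P$ with an oracle facing a known law $Q$. For $\kappa\ge1$, write
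\[
P\preceq_\kappa Q\qquad\text{if}\qquad\omega_P(\kappa m)\le\omega_Q(m)\ \text{ for all }m\ge2 .
\]
Adaptation to the noise law is the case $Q=P$, $\kappa=1$.

Consider first a learner that collects observations, outputs a decision $\hat a$, and suffers a loss $\ell(\hat a,f_\star)\in[0,1]$. This covers regression, testing and best-arm identification. Let $\mathcal E^*_N(\cF,Q)$ be the minimax expected loss with $N$ adaptively chosen observations and known noise law $Q$.

\begin{theorem}[Estimation with unknown noise]\label{thm:risk}
Assume that $\cF$ and $\ell$ are invariant under adding constants to $f$. For all $a\ge1$ and $T\ge2$, there is a procedure that makes at most $T$ observations, depends only on $(\cF,\ell,a,T)$, and has the following property. For every law $P$ and every $r$-regular $Q$ with $P\preceq_\kappa Q$,
\[
\sup_{f\in\cF}\E_{f,P}\,\ell(\hat a,f)\le2\,\mathcal E^*_N(\cF,Q)+T^{-a}
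\qquad\text{whenever}\qquad
N=\Big\lfloor\frac{T}{c_{r,a}\,\kappa\ln^8T}\Big\rfloor\ge1 .
\]
A second procedure has this property for all symmetric $P$, with no invariance assumption.
\end{theorem}

The proof is given in Appendix~\ref{app:adaptation}.

\section{Application to structured and kernelized bandits}\label{sec:bandits}

Let $\gap_f(x)=\sup f-f(x)$, and assume that $\gap_f\le2$ for all $f\in\cF$. The regret of a strategy $\pi$ and the minimax regret of the oracle are
\[
\kR_T(\pi,f,P)=\E\sum_{t=1}^T\gap_f(x_t),\qquad
\kR^*_T(\cF,P)=\inf_\pi\sup_{f\in\cF}\kR_T(\pi,f,P).
\]
The strategy in the infimum may depend on $P$ and $T$. Since only differences can be learned, we use the recentered class
\[
\cF^\circ=\{f-f(z):f\in\cF,\ z\in\cX\}.
\]
The value $\kR_T^*(\cF^\circ,P)$ is at most the minimax regret on $\cF$ of an oracle that knows $P$ up to translation. It is at most $\kR_T^*(\cF,P)$ when $\cF$ is closed under adding constants.

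\paragraph{Arbitrary classes}
Our algorithm plays the following game, in which the noise law no longer appears.

\begin{definition}[Gaussian game]
The player is given a \emph{menu} $\tau=(\tau_1,\dots,\tau_J)$ and a budget $n=2^J$. A query $(x,j)$ uses $2^j$ units of budget, returns an independent draw from $\cN(f(x),\tau_j^2)$, and is charged $2^j\gap_f(x)$. The whole budget must be used.
\end{definition}

\begin{algorithm}[ht]
\caption{Bandit optimization with an unknown noise law}\label{alg:main}
Parameters: a strategy $\pi_\tau$ of the Gaussian game for each menu $\tau$, and any point $z_1$.
\begin{algorithmic}[1]
\FOR{$J=1,2,\dots$}
\STATE set $L=2J$ and obtain $\tau_j=\textsc{Calibrate}(z_J,j)$ for $j=1,\dots,J$
\STATE run $\pi_\tau$ with budget $2^J$, answering each query $(x,j)$ with $\textsc{Query}(x,z_J,j)$
\STATE draw one of these queries $(x,j)$ with probability $2^{j-J}$, and set $z_{J+1}=x$
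\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 makes the next reference point as good, on average, as the points just played. Calibration and comparison with the reference then add little regret.

\begin{theorem}[Adaptation to the noise law for every class]\label{thm:main}
For each menu, let $\pi_\tau$ minimize the worst-case expected charge over $\cF^\circ$ to within $1$. Then Algorithm~\ref{alg:main} is a strategy $\pi$ that depends only on $\cF$. For every law $P$, every $r$-regular $Q$ with $P\preceq_\kappa Q$, and every $T\ge2$,
\[
\sup_{f\in\cF}\kR_T(\pi,f,P)\le c_r\,\kappa\,(\ln T)^9\,\big(\kR^*_T(\cF^\circ,Q)+1\big).
\]
In particular, this holds with $Q=P$ and $\kappa=1$ for all $r$-regular $P$ simultaneously. For symmetric $P$, the symmetric variant of $\textsc{Query}$ gives the same statement with $\cF$ in place of $\cF^\circ$.
\end{theorem}

The proof is given in Appendix~\ref{app:adaptation}.

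\begin{remark}
The overhead does not depend on the size or dimension of $\cX$ and $\cF$, or on the scale of the noise. At this level of generality, $\pi_\tau$ need not be efficiently computable.
\end{remark}

Combining Theorem~\ref{thm:main} with Remark~\ref{rem:examples} gives a way to transfer upper and lower bounds between noise laws.

\begin{corollary}[Universality]\label{cor:universal}
Let $\cF$ be closed under adding constants, or let $P$ be symmetric.
\begin{enumerate}
\item If $P$ gives mass at least $0.95$ to an interval of length $\sigma>0$, then the regret of Algorithm~\ref{alg:main} is at most $c(\ln T)^9\big(\kR_T^*(\cF,\cN(0,\sigma^2))+1\big)$.
\item If $P$ is regular with finite Fisher information, then $\kR_T^*(\cF,P)+1$ and $\kR_T^*(\cF,\cN(0,1))+1$ differ by a factor of at most $c_P(\ln T)^9$, where $c_P$ depends only on $P$.
\end{enumerate}
\end{corollary}

For instance, Gaussian, Laplace, logistic and Cauchy noise lead to the same minimax regret, up to logarithms, for every class $\cF$.

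\paragraph{Kernelized bandits}
For kernels, an explicit choice of $\pi_\tau$ is available. Let $\cF$ be the unit ball of the RKHS of a kernel with $k(x,x)\le1$. Other radii reduce to this one by rescaling the observations. Let $\Gamma_t(\lambda)$ be the maximum of $\gamma_t(\lambda)$ over $x_1,\dots,x_t$, computed for the kernel $k+1$, and set
\[
D(\varepsilon)=\max\{t\ge0:\Gamma_t(\varepsilon^2)\ge t/3\},\qquad
m_P(\varepsilon)=\inf\{m\ge2:\omega_P(m)\le\varepsilon\}.
\]
Roughly, $D(\varepsilon)$ points must be evaluated to reach accuracy $\varepsilon$, and each takes $m_P(\varepsilon)$ observations.

\begin{theorem}[Kernel bandits under arbitrary unknown noise]\label{thm:kernel}
Let $\cX$ be finite. With the elimination strategy of Appendix~\ref{app:kernel} as $\pi_\tau$, Algorithm~\ref{alg:main} runs in polynomial time. For every law $P$, every $f\in\cF$ and every $T\ge2$,
\[
\kR_T(\pi,f,P)\le c(\ln T)^6\sqrt{\ln(T|\cX|)}\,
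\Big(1+\sup_{1/T\le\varepsilon\le1}\varepsilon\min\{T,D(\varepsilon)m_P(\varepsilon)\}\Big).
\]
\end{theorem}

\begin{theorem}[Mat\'ern kernels]\label{thm:matern}
Let $k$ be a Mat\'ern kernel of smoothness $\nu>0$ on $[0,1]^d$, and let
\[
\Psi_T(P)=\sup_{1/T\le\varepsilon\le1}\varepsilon\min\{T,\varepsilon^{-d/\nu}m_P(\varepsilon)\}.
\]
For every $P$, the algorithm of Theorem~\ref{thm:kernel}, run on grids, has regret at most $c_k(\ln T)^8\Psi_T(P)$. For every $r$-regular $P$, we have $\kR_T^*(\cF,P)\ge\Psi_T(P)/(c_{k,r}\ln^4T)$.
\end{theorem}

\begin{remark}
If $\omega_P(m)\asymp m^{-1/\alpha}$, then $\Psi_T(P)\asymp\max\{1,T^{1-\nu/(\alpha\nu+d)}\}$. Gaussian noise ($\alpha=2$) gives the known exponent $(\nu+d)/(2\nu+d)$. Uniform and exponential noise ($\alpha=1$) give $d/(\nu+d)$, which is below $1/2$ when $\nu>d$.
\end{remark}

\section{Discussion and related works}\label{sec:discussion}

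\paragraph{Adaptation to the noise}
\citet{durand} adapt to the variance of a second-order sub-Gaussian noise in an RKHS. Later confidence sets and regret bounds for linear models adapt to unknown variances or sub-Gaussian parameters \citep{zhao,jun}. These works allow martingale noise, and their confidence sets hold for any predictable design. We need i.i.d.\ noise and the freedom to repeat a point. In exchange, we adapt to the shape of the law and allow any class.

Asymptotic adaptation to the Fisher information is classical \citep{stone,bickel}. \citet{kao} adapt to some faster rates, including that of uniform noise. The closest result is due to \citet{compton}. They estimate one location parameter at nearly the Hellinger modulus, for any unknown mixture of symmetric log-concave laws with a common center, and they show that unimodality alone is not enough. Comparing counts in intervals is their idea, and the first step of Appendix~\ref{app:gauss} is a two-sample version of their test. For a single parameter, a two-point bound identifies the rate of the oracle. Theorem~\ref{thm:mixture} replaces that bound for general classes. We are not aware of an earlier adaptation theorem that covers every class.

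\paragraph{Reductions between noise models}
\citet{lou24,lou25} construct single-sample reductions between known location models. In particular, they simulate smooth non-Gaussian noise from Gaussian noise of one fixed variance. The uniform law cannot be treated in this way, because its edges require arbitrarily small variances. Theorem~\ref{thm:mixture} uses a random variance and controls its law. The proof uses two classical facts: Laplace noise is deconvolved by a second-order differential operator, and it is a Gaussian scale mixture \citep{andrews}.

The Poisson rejection step in Appendix~\ref{app:gauss} is a Bernoulli factory \citep{keane,dughmi}, in the form used by \citet{chen} to sample Gaussian tilts from unbiased estimates. \citet{zhong} earlier used medians of repeated pulls as a filter for linear bandits with very heavy symmetric noise.

\paragraph{Bandit optimization}
Under Gaussian noise, the information gain determines the regret of kernel bandits up to logarithms on finite domains. The upper bound is due to \citet{valko} and the general lower bound to \citet{ma}. The elimination strategy behind Theorem~\ref{thm:kernel} is that of \citet{li}, which \citet{iwazaki} analyzed at small noise levels. The bumps in our lower bound are those of \citet{scarlett}.

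For general classes, the decision-estimation coefficient \citep{foster} gives upper and lower bounds for any noise model. These bounds differ by an estimation complexity of the class, so they do not give a comparison that is uniform in $\cF$.

\section{Illustrative examples}\label{sec:examples}

The first example shows that, even for kernels, Theorem~\ref{thm:main} cannot be obtained from a bound in terms of the information gain.

\begin{proposition}\label{prop:twokernels}
Let $T\ge2$ be a power of two and let $P$ be uniform on $[-1,1]$. There are two kernels on $2T$ points, with unit diagonal, whose maximal information gains coincide for all $t\le T$ and $\lambda>0$. The unit ball of the first has $\kR_T^*\ge T/2$, and that of the second has $\kR_T^*\le cT^{5/6}\ln T$.
\end{proposition}

On the second kernel, Theorem~\ref{thm:kernel} is vacuous, while Theorem~\ref{thm:main} gives $T^{5/6}$, up to logarithms, without knowledge of the noise. The second example shows that no learner matches the oracle for all laws.

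\begin{proposition}\label{prop:shape}
Let $\cF$ contain all functions on two points with gap at most $2$. For every $T\ge2$ and every strategy $\pi$, there is a law $P$ with $\kR_T^*(\cF,P)\le c$ and $\sup_f\kR_T(\pi,f,P)\ge\sqrt T/c-1$.
\end{proposition}

Both are proved in Appendix~\ref{app:examples}.

\section{Conclusion}

When the learner chooses its points, a regular noise law affects every estimation or bandit problem only through its resolution, up to logarithmic factors, and that resolution need not be known in advance. The same Gaussian game describes all these laws.

We have not optimized the logarithmic factors or the constants, which are too large for direct use. It remains open how small the overhead can be, and which geometric quantity governs the regret of a general kernel under non-Gaussian noise.

\appendix

\section{From unknown noise to Gaussian noise}\label{app:gauss}

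We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}. Let $\hat P$ be the empirical measure of $m$ i.i.d.\ draws from $P$, and consider a class of sets with shatter coefficient $\mathcal S$. Each of the suprema over the class of $(P-\hat P)/\sqrt P$ and of $(\hat P-P)/\sqrt{\hat P}$ exceeds $\eta$ with probability at most $4\mathcal S(2m)e^{-m\eta^2/4}$. For intervals, this gives
\begin{equation}\label{eq:vc}
\Pr\Big(\sup_I\big|\hat P(I)^{1/2}-P(I)^{1/2}\big|>\eta\Big)\le8(2m+1)^2e^{-m\eta^2/4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $m=2000L2^j$, $\eta=2^{-j/2}/4$ and $\theta=f_\star(x)-f_\star(z)$. Since $j\le L$, the right side of \eqref{eq:vc} is at most $e^{-L}$.

\medskip\noindent\textbf{A shift estimate with symmetric error.}
For $u,v\in\R^m$ with empirical measures $\hat P_u$ and $\hat P_v$, let
\[
S(u,v)=\Big\{\Delta:\sup_I\big|\hat P_u(I+\Delta)^{1/2}-\hat P_v(I)^{1/2}\big|\le2\eta\Big\}.
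\]
Membership depends only on the relative order of the points $u_i-\Delta$ and $v_l$, and it fails for large $|\Delta|$. So $S(u,v)$ is bounded and computable in polynomial time. Let $Z(u,v)=(\inf S+\sup S)/2$, or $Z(u,v)=u_1-v_1$ if $S$ is empty. For constants $b,b'$,
\[
Z(u+b,v+b')=Z(u,v)+b-b',\qquad Z(v,u)=-Z(u,v).
\]
Hence, if $u$ and $v$ are observed at $x$ and $z$, then $Z-\theta$ has a symmetric law $\Lambda$ that does not depend on $f_\star$, $x$ or $z$.

Take $u$ and $v$ to be pure noise. With probability at least $1-2e^{-L}$, the supremum in \eqref{eq:vc} is at most $\eta$ for both. Then $0\in S$, and every $\Delta\in S$ satisfies $\rho_P(\Delta)\le4\eta=2^{-j/2}$. Therefore
\begin{equation}\label{eq:Z}
\Lambda\big(\{|y|>\omega_P(2^j)\}\big)\le2e^{-L}.
\end{equation}

\medskip\noindent\textbf{Calibration.}
Taking both samples at $z$, draw $10L$ independent values from $\Lambda$, and let $w$ be their largest absolute value. Return $\tau=0$ if $w=0$. Otherwise return the smallest power of two $\tau$ with $\tau\ge4\sqrt L\,w$.

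By \eqref{eq:Z}, inequality \eqref{eq:admissible} fails with probability at most $20Le^{-L}$. The probability that $\Lambda([-w,w])<0.9$ is at most $0.9^{10L}\le e^{-L}$. From now on, fix $\tau$ such that $\bar w=\tau/(4\sqrt L)$ satisfies $\Lambda([-\bar w,\bar w])\ge0.9$.

\medskip\noindent\textbf{Bounded unbiased estimates.}
\textsc{Query} computes $W_0,\dots,W_{12L}$, each the median of $4L+1$ fresh copies of $Z$. Thus $M_L=2000L(4L+1)(12L+1)$. Each $W_i-\theta$ is symmetric. By Hoeffding's inequality, $\Pr(|W_i-\theta|>\bar w)\le e^{-0.32(4L+1)}\le e^{-L}$.

At a cost of $(12L+1)e^{-L}$ in total variation, condition each $W_i$ on $|W_i-\theta|\le\bar w$. The $W_i$ remain i.i.d., and by symmetry their mean is exactly $\theta$. If $\tau=0$, return $W_0$, which equals $\theta$.

\medskip\noindent\textbf{Rejection sampling.}
If $\tau>0$, repeat the following trial. Draw $G\sim\cN(0,1)$ and $N\sim\mathrm{Poisson}(2)$. The trial fails if $|G|>2\sqrt L$. Otherwise take $N$ unused variables $W_i$ with $i\ge1$, and for each toss a coin with head probability
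\[
\tfrac12\big(1+G(W_i-W_0)/\tau\big),
\]
clipped to $[0,1]$. If all coins show heads, return $Y=W_0+\tau G$. If $3L$ trials fail, or if the $W_i$ run out, return $W_0$. Under our conditioning, $|G(W_i-W_0)|\le4\sqrt L\,\bar w=\tau$, so no clipping occurs.

Suppose first that the trials and the $W_i$ are unlimited. Fix $W_0$ and let $\zeta=(\theta-W_0)/\tau$, so that $|\zeta|\le1/(4\sqrt L)$. Given $G$ with $|G|\le2\sqrt L$, a trial succeeds with probability
\[
\E_N\big[((1+G\zeta)/2)^N\big]=e^{G\zeta-1}.
\]
The accepted $G$ therefore has law $\cN(\zeta,1)$ conditioned on $[-2\sqrt L,2\sqrt L]$. This law is within $\exp(-(2\sqrt L-|\zeta|)^2/2)\le e^{-L}$ of $\cN(\zeta,1)$. So the law of $Y$ is within $e^{-L}$ of $\cN(\theta,\tau^2)$.

Finally, each trial succeeds with probability at least $e^{-1}\Pr(|G|\le2)\ge1/3$, by the symmetry of $G$. Hence $3L$ trials all fail with probability at most $e^{-L}$. They use at most a $\mathrm{Poisson}(6L)$ number of the $W_i$, which exceeds $12L$ with probability at most $e^{-L}$. This proves \eqref{eq:tv}.

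\medskip\noindent\textbf{Symmetric noise.}
In \textsc{Query}, replace the observations at $z$ by the negatives of fresh observations at $x$. Their noise again has law $P$, so the argument applies with $\theta=2f_\star(x)$. Return $Y/2$ plus an independent $\cN(0,3\tau^2/4)$ variable.
\end{proof}

\section{Gaussian mixture representation}\label{app:mixture}

Let $P$ have density $p=g^{-1/r}$, and write $\rho=\rho_P$. Since $p$ is integrable, $g$ tends to infinity in both directions and vanishes at no more than one point. After changing $g$ at the endpoints of its domain and translating, we may assume that it attains its minimum at $0$.

Call a point \emph{$b$-flat} if it is interior to $\{0<p<\infty\}$ and both one-sided derivatives of $\ln p$ there have absolute value at most $1/b$. Let $S_b$ be the set of all other points. We first show that little mass lies near $S_b$.

\begin{lemma}[Mass near steep points]\label{lem:steep}
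For $h\ge b>0$, we have $P(\{y:\mathrm{dist}(y,S_b)<h\})\le c_r\,\rho(h)^2$.
\end{lemma}

\begin{proof}
Every $z\in S_b$ satisfies
\[
\text{(R)}\quad z\ge0\text{ and }g(z+h)\ge2g(z),
\qquad\text{or}\qquad
\text{(L)}\quad z\le0\text{ and }g(z-h)\ge2g(z).
\]
This is clear if $z$ is not interior to $\{0<g<\infty\}$. Otherwise, the derivative of $g$ at $z$ in a direction leading away from $0$ exceeds $rg(z)/b$, and convexity gives the claim. By reflection, it suffices to treat (R).

Let $I_i=[ih,(i+1)h)$ and $q_i=P(I_i)$, so that $q_0\ge q_1\ge\cdots$. Call $i\ge0$ \emph{marked} if $I_i$ contains a point $z$ satisfying (R). Let $l=\lceil2\cdot4^r\rceil$. For such $z$, convexity gives $g(z+lh)\ge\frac{l+1}2\,g(z+h)$, so $p(z+lh)\le p(z+h)/4$. As $p$ is non-increasing on $[0,\infty)$,
\[
q_{i+l+1}\le h\,p(z+lh)\le h\,p(z+h)/4\le q_i/4 .
\]
Put $a_i=\max\{q_{i-1},q_i\}$. For marked $i$, the last display and the subadditivity of $\rho$ give
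\[
\sqrt{a_i}/2\le\sqrt{a_i}-\sqrt{q_{i+l+1}}\le(l+2)\rho(h),
\qquad
a_{i'}\le a_i/4\ \text{ for all }i'\ge i+l+2 .
\]
We sum a geometric series within each residue class modulo $l+2$. This shows that the sum of $a_i$ over marked $i$ is at most $\frac{16}3(l+2)^3\rho(h)^2$. The $h$-neighborhood of a point of $I_i$ lies in $I_{i-1}\cup I_i\cup I_{i+1}$, whose mass is at most $3a_i$. The lemma follows.
\end{proof}

Let $\varphi_b(y)=e^{-|y|/b}/(2b)$ be the Laplace density of scale $b$.

\begin{lemma}[Laplace deconvolution]\label{lem:laplace}
If $q\ge0$ is integrable and $q''\le q/b^2$ in the sense of distributions, then $q=\mathsf m*\varphi_b$ for a finite non-negative measure $\mathsf m$.
\end{lemma}

\begin{proof}
The distribution $\mathsf m=q-b^2q''$ is non-negative, hence a measure. Testing it against dilates of a smooth cutoff shows that its mass is $\int q$. Its Fourier transform is $(1+b^2t^2)\hat q(t)$, and that of $\varphi_b$ is $1/(1+b^2t^2)$.
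\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Since $P$ has a density, $\rho$ is continuous. Hence $b_i=\omega_P(2^i)$ is positive and $\rho(b_i)^2\le2^{-i}$. By \eqref{eq:scaling}, $b_{i+2}\le b_i/2$, so
\begin{equation}\label{eq:bi}
\sum_{l\le i}\frac1{b_l}\le\frac4{b_i},
\qquad\text{and}\qquad
\frac{b_j^2}{b_i^2}\le2^{\,i-j+1}\ \text{ for }i\le j .
\end{equation}

\medskip\noindent\textbf{Splitting $P$ into levels.}
Draw $\xi\sim P$. For $i=1,\dots,L$, let $Z_i$ be $\xi$ plus an independent Laplace variable of scale $b_i$. Let $A_i=\{z:\mathrm{dist}(z,S_{b_i})>Lb_i\}$. Define the level $\iota$ as the first $i$ with $Z_i\in A_i$, or as $L+1$ if there is none. By Lemma~\ref{lem:steep} with $h=3Lb_i$, for $i\le L$,
\begin{equation}\label{eq:level}
\Pr(\iota>i)\le\Pr(|Z_i-\xi|>Lb_i)+\Pr\big(\mathrm{dist}(\xi,S_{b_i})\le2Lb_i\big)
\le e^{-L}+c_r\rho(3Lb_i)^2\le c_rL^22^{-i}.
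\end{equation}
Write $p=\sum_{i\le L+1}p_i$, where $p_i$ is the density of $\xi$ restricted to the event $\{\iota=i\}$. With $B_i=A_1^c\times\dots\times A_{i-1}^c\times A_i$, we have, for $i\le L$,
\[
p_i(y)=\int_{B_i}p(y)\prod_{l\le i}\varphi_{b_l}(y-z_l)\,dz_1\cdots dz_i .
\]

\medskip\noindent\textbf{Modifying the tails.}
For $z\in A_i$, every point of the window $[z-Lb_i,z+Lb_i]$ is $b_i$-flat. Let $\bar y$ be the projection of $y$ onto this window, and set $p_{i,z}(y)=p(\bar y)e^{-|y-\bar y|/b_i}$. Define $\tilde p_i$ by replacing $p(y)$ with $p_{i,z_i}(y)$ in the last display.

The two integrands agree when $y$ lies in the window of $z_i$. Integrating out $z_1,\dots,z_{i-1}$ gives
\begin{align*}
\|\tilde p_i-p_i\|_1
&\le\int_{A_i}\int_{|y-z|>Lb_i}\big(p(y)+p_{i,z}(y)\big)\varphi_{b_i}(y-z)\,dy\,dz\\
&\le e^{-L}+\frac{e^{-L}}4\int\big(p(z-Lb_i)+p(z+Lb_i)\big)\,dz\le2e^{-L}.
\end{align*}

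\medskip\noindent\textbf{Each level is a Laplace mixture.}
On the window, $\psi=-\ln p=(\ln g)/r$ satisfies $|\psi'|\le1/b_i$. Convexity of $g$ gives $\psi''\ge-r(\psi')^2\ge-r/b_i^2$ there. The function $-\ln p_{i,z}$ has slope $-1/b_i$ to the left of the window and slope $1/b_i$ to its right, so its kinks at the two endpoints are convex. Both bounds therefore hold for $-\ln p_{i,z}$ on all of $\R$.

Each function $-\ln\varphi_{b_l}(\cdot-z_l)$ is convex and $1/b_l$-Lipschitz. By \eqref{eq:bi}, the integrand defining $\tilde p_i$ has the form $e^{-V(y)}$ with $|V'|\le5/b_i$ and $V''\ge-r/b_i^2$. Thus, in the sense of distributions,
\[
(e^{-V})''=\big((V')^2-V''\big)e^{-V}\le\frac{25+r}{b_i^2}\,e^{-V}.
\]
This inequality is preserved by integration over $B_i$. By Lemma~\ref{lem:laplace}, $\tilde p_i=\mathsf m_i*\varphi_{\beta_i}$, where $\beta_i=b_i/\sqrt{25+r}$.

\medskip\noindent\textbf{The Gaussian mixture.}
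Let $\tilde p=\sum_{i\le L}\tilde p_i+p_{L+1}$. Then $\|\tilde p-p\|_1\le2Le^{-L}<3/4$. The law $P'$ with density proportional to $\tilde p$ therefore satisfies $\TV(P,P')\le2Le^{-L}$. By \eqref{eq:level}, each level $i\le L+1$ has weight at most $c_rL^22^{-i}$ in $P'$.

A Laplace variable of scale $\beta$ has the law of $\beta\sqrt{2E}\,G$, where $E$ is standard exponential and independent of $G$. At a level $i\le L$, we thus draw $\mu$ from the normalized $\mathsf m_i$ and independently set $s=\beta_i\sqrt{2E}$. At level $L+1$, we draw $\mu$ from the normalized $p_{L+1}$ and set $s=0$. Then $\mu+sG\sim P'$.

At a level $i\le L$, the probability that $s<\varepsilon$ is at most $\varepsilon^2/(2\beta_i^2)$. Using \eqref{eq:bi},
\[
\Pr(s<ub_j)\le\sum_{i\le j}c_rL^22^{-i}\,u^2\,2^{\,i-j+1}+\sum_{i>j}c_rL^22^{-i}\le c_ru^2L^32^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hellinger}]
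Let $v_0=c_rL^32^{-j}$, where $c_r\ge1$ is the constant in \eqref{eq:smallscale}. Then $v_0\ge2^{-L}$, and
\[
\E\min\{1,\Delta^2/s^2\}=\int_0^1\Pr\big(s<|\Delta|/\sqrt v\big)\,dv\le\int_0^1\min\{1,v_0/v\}\,dv\le2Lv_0 .
\]
The squared Hellinger distance is jointly convex, so $H^2_{P'}(\Delta)\le2\,\E\min\{1,\Delta^2/s^2\}$. It is also at most twice the total variation distance. Taking $L=j$ and applying the triangle inequality gives the second claim.
\end{proof}

\section{Adaptation for every function class}\label{app:adaptation}

Call a menu \emph{admissible} if \eqref{eq:admissible} holds for all $j\le J$. Calibration can return only countably many menus, so choosing a strategy for each raises no question of measurability.

Fix $J\le L$, an admissible menu, and an $r$-regular law $Q$ with $P\preceq_\kappa Q$. Let $(\mu,s)$ and $Q'$ be given by Theorem~\ref{thm:mixture} applied to $Q$. Let $j(s)$ be the smallest $j\le J$ with $\tau_j\le s$, or $J$ if there is none.

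When $j(s)<J$, a player of the Gaussian game can \emph{simulate an observation at $x$}. It queries $(x,j(s))$ and adds to the answer an independent $\cN(\mu,s^2-\tau_{j(s)}^2)$ variable. Given $(\mu,s)$, the result has the law of $f(x)+\mu+sG$.

This simulation depends on $Q$. We use it only to bound the value of the Gaussian game, which depends on the menu and not on $Q$.

\begin{lemma}[Cost of a simulated observation]\label{lem:cost}
We have $\E\,2^{j(s)}\le A$, where $A=c_r\kappa L^5$.
\end{lemma}

\begin{proof}
Let $i=\lceil\log_2\kappa\rceil$. For $j>i$, admissibility and $P\preceq_\kappa Q$ give $\tau_j\le8\sqrt L\,\omega_Q(2^{j-i})$. By \eqref{eq:smallscale}, $\Pr(s<\tau_j)\le c_r\kappa L^42^{-j}$. This bound is trivial for $j\le i$. Since $j(s)>j$ implies $s<\tau_j$,
\[
\E\,2^{j(s)}=2+\sum_{j=1}^{J-1}2^j\,\Pr(j(s)>j)\le c_r\kappa L^5.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
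If $c_{r,a}$ is large, the condition $N\ge1$ forces $T$ to be large. Let $L=\lceil(a+3)\ln T\rceil$. Take the largest $J$ for which calibrating $J$ levels and answering queries of total budget $n=2^J$ needs at most $T$ observations. Then $J\le L$ and $n\ge T/(cL^3)$.

The procedure calibrates at a fixed point $z$. It then plays the version of the Gaussian game in which the player uses at most $n$ units of budget, outputs $\hat a$, and suffers $\ell(\hat a,f)$. It uses a strategy that is minimax over $\cF$ to within $T^{-a}/2$, and it answers queries with \textsc{Query}.

By Theorem~\ref{thm:gauss}, up to an error of $cTLe^{-L}$ in total variation, the menu is admissible and the answers are those of the game with function $f_\star-f_\star(z)$. By invariance, this function lies in $\cF$ and has the same losses as $f_\star$. In the symmetric variant, the function is $f_\star$ itself.

It remains to bound the value of this game. Take any $N$-step procedure for the noise $Q$. Its risk under $Q'$ exceeds its risk under $Q$ by at most $2NLe^{-L}$. Let $(\mu_t,s_t)_{t\le N}$ be independent copies of $(\mu,s)$. For $c_{r,a}$ large we have $N\le n/(2A)$. By Markov's inequality, the event $\sum_t2^{j(s_t)}<n$ then has probability at least $1/2$.

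The player draws the pairs conditionally on this event and simulates all $N$ observations, which fits within the budget. The conditioning at most doubles the expected loss. So the value of the game is at most $2\mathcal E_N^*(\cF,Q)+4NLe^{-L}$. For large $T$, the terms involving $e^{-L}$ add up to at most $T^{-a}/2$.
\end{proof}

\begin{lemma}[From the Gaussian game to regret]\label{lem:wrapper}
Let $v_J$ bound the expected charge of $\pi_\tau$ for all functions in $\cF^\circ$ and all admissible menus of length $J$, with $L=2J$. Then, for all $f\in\cF$ and $T\ge2$, Algorithm~\ref{alg:main} satisfies
\[
\kR_T(\pi,f,P)\le c(\ln T)^4\Big(1+\max_{J\le\log_2T}v_J\Big).
\]
For symmetric $P$, the symmetric variant satisfies this with $\cF$ in place of $\cF^\circ$.
\end{lemma}

\begin{proof}
Let $n=2^J$, and let $C_J\le2n$ be the sum of $2^j\gap_f(x)$ over the queries of epoch $J$. The functions $f$ and $f-f(z_J)$ have the same gaps. The epoch contains $J$ calibrations and at most $n$ queries, all made with fresh noise. Theorem~\ref{thm:gauss}, applied conditionally on the past, gives
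\[
\E\,C_J\le v_J+2n(J+n)\,cLe^{-L}\le v_J+c,
\]
because $n^2Le^{-L}=2J(4/e^2)^J$ is bounded.

The regret incurred during epoch $J$ is at most $cL^3\big(C_J+n\,\gap_f(z_J)\big)$. By line 4 of the algorithm, $n\,\E\,\gap_f(z_J)=2\,\E\,C_{J-1}$ for $J\ge2$. For $J=1$ this quantity is at most $4$. Epoch $J$ lasts at least $2^{J+1}$ rounds, so the epochs $J\le\log_2T$ cover the first $T$ rounds. Summing over them proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an admissible menu of length $J$, with $L=2J$ and $n=2^J\le T$. Let $\pi'$ be any bandit strategy for the horizon $n$. We turn it into a strategy for the Gaussian game.

At step $t$, let $x_t$ be the point chosen by $\pi'$, and draw a fresh copy $(\mu_t,s_t)$ of $(\mu,s)$. If $\sum_{t'\le t}2^{j(s_{t'})}<n$, simulate an observation at $x_t$ and pass it to $\pi'$. Otherwise, use the remaining budget, which is even, on queries $(x_t,1)$, and stop. The game ends within $n$ steps, and step $t$ uses at most $2^{j(s_t)}$ units of budget.

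For the analysis, continue $\pi'$ until step $n$ with observations $f(x_t)+\mu_t+s_tG_t$. The complete trajectory is a run of $\pi'$ under the noise $Q'$, and $s_t$ is independent of $x_t$. By Lemma~\ref{lem:cost}, for every $f\in\cF^\circ$ the expected charge is at most
\[
\sum_{t\le n}\E\,2^{j(s_t)}\ \E\,\gap_f(x_t)\le A\,\kR_n(\pi',f,Q')\le A\big(\kR_n(\pi',f,Q)+4n^2Le^{-L}\big).
\]
Take the supremum over $f$ and the infimum over $\pi'$. Since $\pi_\tau$ is optimal to within $1$ and $\kR_n^*\le\kR_T^*$, we may take
\[
v_J=c_r\kappa L^5\big(\kR_T^*(\cF^\circ,Q)+1\big).
\]
Lemma~\ref{lem:wrapper} concludes the proof. The symmetric case is identical, with $\cF$ in place of $\cF^\circ$.
\end{proof}

\section{Kernelized bandits}\label{app:kernel}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We use the notation of Remark~\ref{rem:kernel} for the kernel $k+1$. Every $f\in\cF^\circ$ has norm at most $\sqrt2$ in its RKHS. Let $n=2^J$ and $\beta=\sqrt2+\sqrt{2\ln(2n(J+1)|\cX|)}$.

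\medskip\noindent\textbf{The strategy.}
All points are initially active. There is one phase for each $\varepsilon=1,1/2,\dots,1/n$. A phase sets $\lambda=\varepsilon^2$ and uses only its own data.
\begin{enumerate}
\item Select active points one at a time, each maximizing $k_{\lambda,t}(x,x)$, until this maximum is at most $\lambda$.
\item Query the selected points at the smallest level $j$ with $\tau_j\le\varepsilon$, and add Gaussian noise to raise the variance to $\varepsilon^2$.
\item Keep the active points at which $f_{\lambda,t}$ is within $2\beta\varepsilon$ of its maximum over the active points.
\end{enumerate}
If some points are selected but no such level exists or the budget is insufficient, use the remaining budget at an active point. Do the same after the last phase.

\medskip\noindent\textbf{Accuracy.}
The points of a phase are selected before its answers are seen. So $f_{\lambda,t}(x)-f(x)$ is conditionally Gaussian. For active $x$, the fixed-design bounds for ridge regression show that its mean is at most $\|f\|\,k_{\lambda,t}(x,x)^{1/2}\le\sqrt2\,\varepsilon$ in absolute value. Its variance is at most $\varepsilon^2k_{\lambda,t}(x,x)/\lambda\le\varepsilon^2$.

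With probability at least $1-1/n$, all these errors are at most $\beta\varepsilon$ in all phases. On this event a maximizer stays active, and the points that survive a phase have gap at most $4\beta\varepsilon$. Points played during phase $\varepsilon$ thus have gap at most $8\beta\varepsilon$.

\medskip\noindent\textbf{Budget.}
Each selected point adds at least $(\ln2)/2\ge1/3$ to $\gamma_t(\lambda)$, so at most $D(\varepsilon)$ points are selected. Let $l=\lceil8\sqrt L\rceil$. By \eqref{eq:scaling} and \eqref{eq:admissible}, $\tau_j\le\varepsilon$ whenever $2^j>l^2m_P(\varepsilon)$. So either $n\le l^2m_P(\varepsilon)$, or a level with $2^j\le2l^2m_P(\varepsilon)$ is available. In both cases, the phase uses at most $\min\{n,2l^2D(\varepsilon)m_P(\varepsilon)\}$ units of budget. Summing over the $J+1$ phases, we may take
\[
v_J=c\beta J^2\Big(1+\sup_{1/n\le\varepsilon\le1}\varepsilon\min\{n,D(\varepsilon)m_P(\varepsilon)\}\Big).
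\]
Lemma~\ref{lem:wrapper} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Constants here may depend on the kernel. Up to equivalent norms, the RKHSs of $k$ and $k+1$ are both the Sobolev space $H^{\nu+d/2}([0,1]^d)$ \citep[Chapter~10]{wendland}. Note that $\Psi_T(P)\ge2$.

\medskip\noindent\textbf{Upper bound.}
The unit ball is uniformly H\"older. In epoch $J$, we may therefore use a grid of $n^{O(1)}$ points, which adds at most $1$ to the charge.

Extend each $f$ linearly to a periodic Sobolev function on a larger cube, and keep its Fourier coefficients at frequencies of size at most $R$. By the Cauchy--Schwarz inequality, the uniform error is at most $cR^{-\nu}\|f\|$. Hence all feature vectors lie within $\varepsilon/2$ of a subspace of dimension $K\le c\varepsilon^{-d/\nu}$.

Projecting onto this subspace splits $\mathbf K_t$ into two positive semi-definite matrices. One has rank at most $K$ and trace at most $2t$, and the other has trace at most $t\varepsilon^2/4$. Thus
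\[
\Gamma_t(\varepsilon^2)\le\frac K2\ln(1+2t/\varepsilon^2)+\frac t8,
\qquad\text{so}\qquad
D(\varepsilon)\le c\,\varepsilon^{-d/\nu}\ln(2/\varepsilon).
\]
The proof of Theorem~\ref{thm:kernel} now gives the upper bound.

\medskip\noindent\textbf{Lower bound.}
Fix $\varepsilon\in[1/T,1]$. Take $K\ge16\varepsilon^{-d/\nu}$ disjoint cubes whose side is of order $\varepsilon^{1/\nu}$. Rescaling a smooth bump gives non-negative functions $f_1,\dots,f_K\in\cF$, where $f_i$ is supported in cube $i$ and has maximum $c_0\varepsilon$. Here $c_0\in(0,1]$ depends only on the kernel.

Apply Theorem~\ref{thm:mixture} with $L=\lceil10\ln T\rceil$, so that $T\cdot\TV(P,P')\le1/8$. Let $h=\E\min\{1,\varepsilon^2/s^2\}$. Then
\[
h\le\frac{c_rL^4}{\min\{m_P(\varepsilon),T\}} .
\]
This is trivial if $m_P(\varepsilon)=2$. Otherwise it follows from Corollary~\ref{cor:hellinger}, applied with the largest $j\le L$ such that $2^j<m_P(\varepsilon)$.

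Let $n=\min\{T,\lfloor K/(16h)\rfloor\}\ge1$. Run any strategy for $n$ rounds with $f=0$ and noise $\mu_t+s_tG_t$, and include $(\mu_t,s_t)$ in the trajectory. Some cube $i$ is visited at most $n/K$ times in expectation. Let $\Omega$ be the event that it is visited at most $n/2$ times and that $s_t\ge\varepsilon$ at every visit. Since $s_t$ is independent of $x_t$,
\[
\Pr(\Omega)\ge1-2/K-nh/K\ge13/16 .
\]
Now change the signal at time $t$ from $0$ to $f_i(x_t)\mathbf 1\{s_t\ge\varepsilon\}$. The Kullback--Leibler divergence from the first trajectory law to the second is at most $nh/(2K)\le1/32$. By Pinsker's inequality, $\Omega$ now has probability at least $11/16$.

The event $\Omega$ has the same probability when the signal is $f_i(x_t)$. Indeed, the two trajectories agree until the first visit to cube $i$ with $s_t<\varepsilon$. Replacing $P'$ by $P$ changes the law of the points played by at most $1/8$ in total variation. So, under $f_i$ and $P$, cube $i$ is visited at most $n/2$ times with probability at least $1/2$. The regret is therefore at least
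\[
\frac{c_0\varepsilon n}4\ge\frac{\varepsilon\min\{T,\varepsilon^{-d/\nu}m_P(\varepsilon)\}}{c_{k,r}L^4}.\qedhere
\]
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:twokernels}]
The first kernel is the identity on $2T$ points. The second is the linear kernel on the union of two orthonormal bases of $\R^T$: the standard basis and the normalized rows of a Hadamard matrix. By Hadamard's inequality, both have maximal information gain $\frac t2\ln(1+1/\lambda)$ for $t\le T$.

For the first kernel, let $f$ be the indicator of a uniformly random point. Until this point is played, the observations are those of $f=0$. It is thus missed in all $T$ rounds with probability at least $1/2$, and $\kR_T^*\ge T/2$.

For the second kernel, we use a Monte Carlo sketch in the spirit of \citet{mathe}. The midrange $\hat f(u)$ of $\lceil\sqrt T\rceil$ observations at $u$ is unbiased for $f(u)$ and has variance at most $2/T$. Let $x$ belong to one basis and let $u$ be uniform on the other, so that $\langle x,u\rangle^2=1/T$. Then $T\langle x,u\rangle\hat f(u)$ is unbiased for $f(x)$. Its second moment is $T\,\E\hat f(u)^2\le\|f\|^2+2\le3$.

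Take $O(\varepsilon^{-2}\ln T)$ such draws from each basis. Medians of means then estimate all $2T$ values to within $\varepsilon$, with probability at least $1-1/T$. Playing the best estimated point afterwards gives regret $O(\sqrt T\varepsilon^{-2}\ln T+\varepsilon T)$. Choose $\varepsilon=T^{-1/6}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
Let $P$ be uniform on $T^3$ atoms drawn independently from $\cN(0,1)$. Almost surely, the differences between ordered pairs of distinct atoms are all different. For an oracle that knows $P$, two distinct observations at a point then reveal the value there. Hence $\kR_T^*(\cF,P)\le c$.

Among $T$ draws, some atom is repeated with probability at most $1/(2T)$. Averaged over $P$, the noise sequence is therefore within $1/(2T)$ of an i.i.d.\ standard Gaussian one in total variation. This changes the regret by at most $1$. Under standard Gaussian noise, $\pi$ has regret at least $\sqrt T/c$ on some $f\in\cF$ \citep[Theorem~15.2]{lattimore}. The claim follows for this $f$ and some realization of $P$.
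\end{proof}

\end{document}
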